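\documentclass[a4paper,11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Common information via extremal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Two correlated strings are to be delivered to two receivers by one shared message and two
private ones. Razenshteyn (2011) bounded the lengths of these messages using hypercontractivity,
quoting the two-point inequality and its tensorization. We reprove his bounds from scratch, by
looking at the largest ratio between values of an extremal function.

This note contains:
\begin{itemize}
  \item a proof of his main estimate for $n$-bit strings at Hamming distance $\eps n$,
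  $0<\eps\le 1/2$. The upper bound is obtained directly in dimension $n$, without induction,
  from one differentiation and the concavity of $\tanh$;
  \item a proof of his quantitative G\'acs--K\"orner theorem (finite alphabets, uniform
  marginals). It combines a textbook induction with a short explicit lower bound on the
  constant, positive whenever the support is connected.
\end{itemize}
\end{abstract}

\section{Introduction}

A sender holds $n$-bit strings $x$ and $y$ that differ in exactly $\eps n$ places, where
$0<\eps\le1/2$. She composes messages $a$, $b$, $c$ of prescribed lengths. One receiver has to
recover $x$ from $(a,c)$, and another has to recover $y$ from $(b,c)$. How short can the
messages be?

Once $c$ is fixed, the receivers have at most $2^{\abs a}$ and $2^{\abs b}$ possible outputs.
So a protocol is a cover of the admissible pairs by $2^{\abs c}$ \emph{rectangles} $A\times B$
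with $\abs A\le2^{\abs a}$ and $\abs B\le2^{\abs b}$, and we need to know how many pairs fit in
one rectangle. The main combinatorial result of Razenshteyn~\cite[Theorem~5]{R11} estimates this
number from both sides. Its harder half says that a rectangle with sides $2^{\tau n}$ holds at
most a $2^{-(1-\tau)n/(1-\eps)+o(n)}$ fraction of the pairs.

The same network, due to Gray and Wyner~\cite{GW74}, can carry $n$ independent samples from a
distribution $\Dc$ on a finite set $X\times Y$. For uniform marginals, Theorem~4
of~\cite{R11} shows that reliable transmission requires
\[
  \abs a+\abs b+(2-\delta(\Dc))\abs c\ \ge\ (\log\abs X+\log\abs Y-o(1))\,n,
\]
where $\delta(\Dc)>0$ if the support of $\Dc$ is connected. This is a quantitative form of the
theorem of G\'acs and K\"orner~\cite{GK73}. We prove both results, using no lemma of~\cite{R11}
and quoting no hypercontractive inequality.

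The bound for a fixed distance comes from Bonami's inequality~\cite{B70}, through its
consequence known as small-set expansion~\cite{KKL88}. The shortest earlier derivation that we
know~\cite[Sections~9.3--9.5]{O14} has three stages. One proves the inequality for a single bit
by a binomial series, passes to a two-function form by H\"older's inequality (or uses
Minkowski's inequality instead), and then inducts on $n$. Information-theoretic
proofs~\cite{F15,NW16} also reduce to a single bit, by the chain rule, and then establish an
inequality between entropies. Our proof has none of these stages. An extremal function $h$ on
$\zo^n$ satisfies $Th=\lambda h^\rho$, where $T$ is the noise operator and $\rho=1-2\eps$. If
$e^{2L}$ is the largest ratio of its values at neighbouring strings, this equation gives
\[
  \tanh(\rho L)\le\rho\tanh L .
\]
For $0<\rho<1$ this forces $L=0$, so $h$ is constant.

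The strategy has close precedents. M\"unch~\cite[Theorem~4.4]{M23} and Caputo, M\"unch and
Salez~\cite{CMS24} examine the Lipschitz constant of the logarithm of an extremizer to prove
modified log-Sobolev inequalities and entropy contraction. Salez and Youssef~\cite{SY25} do so
to estimate log-Sobolev constants, with a loss in the constant. Gautier, Hein and
Tudisco~\cite{GHT20} prove uniqueness of maximizers for matrix norms from Birkhoff's contraction
theorem, whose $2\times2$ case is our $\tanh$ computation. However, Birkhoff's coefficient for
the $n$-bit noise operator tends to $1$ as $n$ grows. Stationary points of the one-bit problem
are studied in~\cite{NW16,Y21}. The same $\tanh$ recursion governs the Ising model on trees,
which is related to matrix norms in~\cite{GSV15}. What we add is the observation that comparing
\emph{neighbouring} strings gives the sharp exponent in all dimensions at once, together with a
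variant for arbitrary connected supports. We have not seen these two arguments elsewhere.

Section~\ref{sec:extremal} derives the equation for extremal functions.
Section~\ref{sec:gk} treats the G\'acs--K\"orner theorem. Section~\ref{sec:fixed}, which does
not depend on Section~\ref{sec:gk}, proves the main estimate. Neither proof needs the Appendix,
where we give a short derivation of the exact exponent for a fixed distance, found by Kirshner
and Samorodnitsky~\cite{KS19}. Throughout, $\log$ is binary and $H$ is the binary entropy
function.

\section{Extremal functions}
\label{sec:extremal}

Let $(u,v)$ be a random pair of points of a finite set $V$, distributed in the same way as
$(v,u)$. Assume that the pairs of positive probability form a connected graph on $V$. For a real
function $h$ on $V$ put
\[
  Th(z)=\Ex[h(v)\mid u=z],\qquad \norm h_p=\bigl(\Ex\abs{h(u)}^p\bigr)^{1/p}.
\]

\begin{lemma}\label{lem:extremal}
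Let $0<r<1$ and $p=1+r$. Suppose that every positive function $h$ that satisfies
$Th=\lambda h^r$ for some $\lambda>0$ is constant. Then $\Ex[h(u)h(v)]\le\norm h_p^2$ for
all $h$.
\end{lemma}

\begin{proof}
Let $\lambda\ge1$ be the maximum of $\Ex[h(u)h(v)]$ on the compact set $\norm h_p=1$, and let
$h$ attain it. Replacing $h$ by $\abs h$, we may assume $h\ge0$. The function
$g\mapsto\Ex[g(u)g(v)]-\lambda\norm g_p^2$ has a global maximum at $h$, and it is differentiable
there because $p>1$. Its partial derivative in $g(z)$ at this point is
$2\Pr[u=z]\,(Th(z)-\lambda h(z)^r)$. Hence $Th=\lambda h^r$.

By this equation, a zero of $h$ would spread to all its neighbours in the graph, and so to all
of $V$. Thus $h$ is positive, hence constant, and $\lambda=1$. \qed
\end{proof}

\section{Rectangles in product distributions}
\label{sec:gk}

Let $(x,y)$ have a distribution $\Dc$ on a finite set $X\times Y$, with both marginals of full
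support. Norms of functions on $X$ and on $Y$ are taken with respect to the marginals.

\begin{definition}
$\delta(\Dc)$ is the largest $\delta\in[0,1]$ such that
$\Ex[f(x)g(y)]\le\norm f_{2-\delta}\norm g_{2-\delta}$ for all $f$ and $g$.
\end{definition}

This is the parameter of~\cite{R11}. There the condition is written in the dual form
$\norm{\Ex[g(y)\mid x]}_q\le\norm g_{2-\delta}$, where $q=2+\delta/(1-\delta)$ is the exponent
conjugate to $2-\delta$.

View the support of $\Dc$ as a bipartite graph. It is known that $\delta(\Dc)$ is positive when
this graph is connected; see Ahlswede and G\'acs~\cite{AG76} and~\cite[Theorem~1]{R11}.
Lemma~\ref{lem:extremal} gives this with an explicit constant, and without any separate analysis
of nearly constant functions.

\begin{theorem}\label{thm:delta}
If the support of $\Dc$ is disconnected, then $\delta(\Dc)=0$. If it is connected and has
diameter $d$, then $\delta(\Dc)\ge w^d/d$, where $w$ is the smallest nonzero conditional
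probability of a value of $y$ given $x$, or of a value of $x$ given $y$.
\end{theorem}

\begin{proof}
If some component has probability $m\in(0,1)$, the indicators of its two sides give
$m\le m^{2/(2-\delta(\Dc))}$, so $\delta(\Dc)=0$.

Now let the support be connected, and fix $0<\delta<w^d/d$. Take $V=X\sqcup Y$, and let $(u,v)$
be the pair $(x,y)$ in random order. Then $T$ is the transition operator of a random walk on the
support. Suppose that $h>0$ and $Th=\lambda h^{1-\delta}$. After rescaling $h$ and $\lambda$ we
have $\min h=1$; put $K=\max h$. At a maximum point the equation gives $\lambda\le K^\delta$.
Therefore $Th\le K^\delta h$ everywhere.

Start the walk at a minimum point $z$. For some $k\le d$, it is at a maximum point after $k$
steps with probability at least $w^d$. So
\[
  1+w^d(K-1)\ \le\ T^kh(z)\ \le\ K^{d\delta}\ \le\ 1+d\delta(K-1),
\]
where the last step is Bernoulli's inequality. Since $d\delta<w^d$, we get $K=1$, and
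Lemma~\ref{lem:extremal} applies with $p=2-\delta$. If $\norm f_p=\norm g_p=1$, then the
function equal to $f$ on $X$ and to $g$ on $Y$ has norm $1$, and the lemma gives
$\Ex[f(x)g(y)]\le1$. \qed
\end{proof}

To pass to $n$ samples we use the standard two-function induction~\cite[Section~9.4]{O14}. We
claim no improvement in this step. Write $\mu$ and $\nu$ for the marginals of a power of $\Dc$.

\begin{lemma}\label{lem:product}
Let $p\ge1$, and suppose that $\Ex[f(x)g(y)]\le M\norm f_p\norm g_p$ for all $f,g\ge0$. Then
$\Dc^{\otimes n}(A\times B)\le M^n(\mu(A)\nu(B))^{1/p}$ for all $A\subseteq X^n$ and
$B\subseteq Y^n$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Let $A_x$ and $B_y$ be the sections of $A$ and $B$ with first letters
$x$ and $y$. The induction hypothesis and then the assumption give
\[
  \Dc^{\otimes n}(A\times B)\le M^{n-1}\,\Ex\bigl[\mu(A_x)^{1/p}\nu(B_y)^{1/p}\bigr]
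  \le M^n(\mu(A)\nu(B))^{1/p},
\]
as required. \qed
\end{proof}

\begin{theorem}\label{thm:gk}
Let $\Dc$ have uniform marginals. If a protocol delivers $n$ independent samples from $\Dc$
correctly with probability $\sigma>0$, then
\[
  \abs a+\abs b+(2-\delta(\Dc))\abs c\ \ge\ n(\log\abs X+\log\abs Y)-2\log(1/\sigma).
\]
\end{theorem}

\begin{proof}
Put $p=2-\delta(\Dc)$. The correctly delivered pairs lie in $2^{\abs c}$ rectangles, so
Lemma~\ref{lem:product} with $M=1$ gives
$\sigma\le2^{\abs c}\bigl(2^{\abs a+\abs b}\abs X^{-n}\abs Y^{-n}\bigr)^{1/p}$. Take logarithms
and use $p\le2$. \qed
\end{proof}

The case $\sigma=1-2^{-\Omega(n)}$ is Theorem~4 of~\cite{R11}. In particular, suppose that the
support is connected and that the receivers get only $n\log\abs X+o(n)$ and $n\log\abs Y+o(n)$
bits. Then Theorems~\ref{thm:delta} and~\ref{thm:gk} force $\abs c=o(n)$ in any reliable
protocol.

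\section{Rectangles in the fixed-distance graph}
\label{sec:fixed}

Let $G\subseteq\zo^n\times\zo^n$ be the set of pairs at distance $\eps n$; we call them
\emph{edges}. We take $\eps n$ to be an integer, since rounding it down affects only the $o(1)$
terms. Thus $\abs G=2^n\binom n{\eps n}=2^{(1+H(\eps)+o(1))n}$. Let $R$ be the largest number of
edges in a rectangle with both sides of size at most $2^{\tau n}$, and put
\[
  \Lambda_n=\frac1n\log\frac R{\abs G},\qquad
  F(\beta)=H(\beta)+\beta H\Bigl(\frac\eps{2\beta}\Bigr)
           +(1-\beta)H\Bigl(\frac\eps{2(1-\beta)}\Bigr).
\]
The quantity $\Lambda(\eps,\tau)$ of~\cite{R11} is $\lim_n\Lambda_n$. The existence of this limit
is assumed there, and is proved in our Appendix. Here is Theorem~5 of~\cite{R11}.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$ and $0<\tau<1$, and define $\alpha\in(0,1/2)$ by $H(\alpha)=\tau$.

\textup(Lower bound\textup) If $\tau<H(1-\sqrt{1-\eps})$, then
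$\Lambda_n\ge2\tau-1-H(\eps)-o(1)$. Otherwise $\Lambda_n\ge F(\alpha)-1-H(\eps)-o(1)$.

\textup(Upper bound\textup) $\Lambda_n\le-\frac{1-\tau}{1-\eps}+o(1)$.
\end{theorem}

The condition $\eps\le1/2$ is tacit in~\cite{R11}. It is necessary: for $\eps>1/2$ and small
$\tau$, a single edge violates the upper bound.

\subsection*{The lower bound on $\Lambda_n$}

We use the construction of~\cite{R11}, namely Hamming spheres thinned at random. For
$\eps/2\le\beta\le1/2$, define a distribution on pairs of bits by
\[
  Q_\beta(0,0)=1-\beta-\eps/2,\qquad Q_\beta(0,1)=Q_\beta(1,0)=\eps/2,\qquad
  Q_\beta(1,1)=\beta-\eps/2 .
\]
Its entropy is $F(\beta)$. Choose nonnegative integers $n_{ij}=nQ_\beta(i,j)+O(1)$ with sum $n$
and with $n_{01}+n_{10}=\eps n$. The spheres of weights $n_{10}+n_{11}$ and $n_{01}+n_{11}$ have
size $2^{(H(\beta)+o(1))n}$, and they span at least $n!/\prod n_{ij}!=2^{(F(\beta)+o(1))n}$
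edges. Suppose that $H(\beta)\ge\tau$. Keep $\lfloor2^{\tau n}\rfloor$ random points of each
sphere, independently, or the whole sphere if it is smaller. The expected number of surviving
edges shows that
\begin{equation}\label{eq:lower}
  \tfrac1n\log R\ \ge\ F(\beta)-2H(\beta)+2\tau-o(1).
\end{equation}

Let $\alpha_0\in(0,1/2]$ solve $\alpha_0(1-\alpha_0)=\eps/2$. Under $Q_{\alpha_0}$ the two bits
are independent, so $F(\alpha_0)=2H(\alpha_0)$. Thus~(\ref{eq:lower}) gives $2\tau-o(1)$ when
$\alpha\le\alpha_0$ (take $\beta=\alpha_0$), and $F(\alpha)-o(1)$ when $\alpha\ge\eps/2$ (take
$\beta=\alpha$). This covers both cases of the theorem. Indeed,
$\alpha_1=1-\sqrt{1-\eps}<1/2$ satisfies $\alpha_1(1-\alpha_1/2)=\eps/2$, and hence
$\eps/2<\alpha_1<\alpha_0$.

\subsection*{The upper bound on $\Lambda_n$}

Let $u$ be uniform in $V=\zo^n$, and obtain $v$ by flipping each bit of $u$ independently with
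probability $\eps$. We claim that every $C\subseteq\zo^n$ satisfies
\begin{equation}\label{eq:sse}
  \Pr[u\in C,\ v\in C]\ \le\ (\abs C/2^n)^{1/(1-\eps)}.
\end{equation}
For $\eps=1/2$ this holds by independence. For $\eps<1/2$ it is the conclusion of
Lemma~\ref{lem:extremal} for the indicator of $C$, with $r=\rho:=1-2\eps$. We check the
hypothesis of the lemma.

Let $h>0$ satisfy $Th=\lambda h^\rho$. Among all ordered pairs of strings that differ in one
bit, choose $x,x'$ with the largest ratio $h(x)/h(x')=e^{2L}$. Then $L\ge0$, and
$Th(x)/Th(x')=e^{2\rho L}$. Apply the same random flips to the $n-1$ bits that $x$ and $x'$
share, and let $s$ and $t$ be the expected values of $h$ at the two resulting strings. These
strings still differ in one bit, so $s\le e^{2L}t$. Taking the remaining bit into account,
\[
  Th(x)=(1-\eps)s+\eps t,\qquad Th(x')=\eps s+(1-\eps)t .
\]
Consequently
\[
  \tanh(\rho L)=\frac{Th(x)-Th(x')}{Th(x)+Th(x')}=\rho\,\frac{s-t}{s+t}\le\rho\tanh L .
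\]
But $\tanh$ is strictly concave on $[0,\infty)$ and vanishes at $0$, so
$\tanh(\rho L)>\rho\tanh L$ whenever $L>0$. Hence $L=0$, the function $h$ is constant,
and~(\ref{eq:sse}) is proved.

The most likely distance between $u$ and $v$ is $\eps n$. So $(u,v)$ is an edge with probability
at least $1/(n+1)$, and all edges are equally likely. Take a rectangle $A\times B$ that attains
$R$, and apply~(\ref{eq:sse}) to $C=A\cup B$:
\[
  R/\abs G\ \le\ 4(n+1)\,2^{-(1-\tau)n/(1-\eps)} .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\medskip\noindent
\textbf{Remark.} As in~\cite{R11}, the theorem translates into message lengths. A cover of $G$
needs at least $\abs G/R$ rectangles. Conversely, the image of an optimal rectangle under a
random isometry of the cube contains a given edge with probability $R/\abs G$. So
$\lceil(\abs G/R)\ln\abs G\rceil$ independent images cover $G$ with positive probability. Thus,
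for $\abs a=\abs b=\tau n$, the shortest possible $c$ has length $-n\Lambda_n+O(\log n)$.

\begin{thebibliography}{99}

\bibitem{R11}
Ilya Razenshteyn.
\newblock Common information revisited.
\newblock arXiv:1104.3207, 2011.

\bibitem{GW74}
Robert Gray and Aaron Wyner.
\newblock Source coding for a simple network.
\newblock {\em Bell System Technical Journal}, 53(9):1681--1721, 1974.

\bibitem{GK73}
Peter G\'acs and J\'anos K\"orner.
\newblock Common information is far less than mutual information.
\newblock {\em Problems of Control and Information Theory}, 2(2):149--162, 1973.

\bibitem{B70}
Aline Bonami.
\newblock \'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\newblock {\em Annales de l'Institut Fourier}, 20(2):335--402, 1970.

\bibitem{KKL88}
Jeff Kahn, Gil Kalai, and Nathan Linial.
\newblock The influence of variables on Boolean functions.
\newblock In {\em Proceedings of FOCS}, pages 68--80, 1988.

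\bibitem{O14}
Ryan O'Donnell.
\newblock {\em Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem{F15}
Ehud Friedgut.
\newblock An information-theoretic proof of a hypercontractive inequality.
\newblock arXiv:1504.01506, 2015.

\bibitem{NW16}
Chandra Nair and Yan Nan Wang.
\newblock Evaluating hypercontractivity parameters using information measures.
\newblock In {\em Proceedings of ISIT}, 2016.

\bibitem{M23}
Florentin M\"unch.
\newblock Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality.
\newblock arXiv:2309.06493, 2023.

\bibitem{CMS24}
Pietro Caputo, Florentin M\"unch, and Justin Salez.
\newblock Entropy and curvature: beyond the Peres--Tetali conjecture.
\newblock arXiv:2401.17148, 2024.

\bibitem{SY25}
Justin Salez and Pierre Youssef.
\newblock Intrinsic regularity in the discrete log-Sobolev inequality.
\newblock arXiv:2503.02793, 2025.

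\bibitem{GHT20}
Antoine Gautier, Matthias Hein, and Francesco Tudisco.
\newblock Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov
chains.
\newblock arXiv:2002.02447, 2020.

\bibitem{Y21}
Lei Yu.
\newblock The convexity and concavity of envelopes of the minimum-relative-entropy region for
the DSBS.
\newblock arXiv:2106.03654, 2021.

\bibitem{GSV15}
Andreas Galanis, Daniel \v{S}tefankovi\v{c}, and Eric Vigoda.
\newblock Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region.
\newblock {\em Journal of the ACM}, 62(6), 2015.

\bibitem{KS19}
Naomi Kirshner and Alex Samorodnitsky.
\newblock A moment ratio bound for polynomials and some extremal properties of Krawchouk
polynomials and Hamming spheres.
\newblock arXiv:1909.11929, 2019.

\end{thebibliography}

\appendix

\section{The exact value of $\Lambda(\eps,\tau)$}

Kirshner and Samorodnitsky~\cite[Theorem~1.6]{KS19} deduced the asymptotic optimality of spheres
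from a moment inequality for polynomials. We give a direct proof. Like the treatment of a more
general problem by Yu~\cite{Y21}, it rests on the uniqueness of a stationary point. The notation
is that of Section~\ref{sec:fixed}.

\begin{theorem}
For $0<\eps\le1/2$ and $0<\tau<1$, the sequence $\Lambda_n$ converges. Its limit is
$2\tau-1-H(\eps)$ if $\alpha\le\alpha_0$, and $F(\alpha)-1-H(\eps)$ if $\alpha>\alpha_0$.
\end{theorem}

\begin{proof}
In view of~(\ref{eq:lower}) and the trivial bound $R\le2^{2\tau n}$, it suffices to show that
$R\le2^{F(\alpha)n}$ when $\alpha_0<\alpha<1/2$.

Write $Q=Q_\alpha$. Its entries are positive, $Q(0,0)>Q(1,1)$, and its determinant
$\alpha(1-\alpha)-\eps/2$ is positive. So we can define $L_0>0$ and $\theta\in(0,1)$ by
\[
  e^{4L_0}=\frac{Q(0,0)}{Q(1,1)},\qquad
  \frac{1-\theta}{1+\theta}=\frac{Q(0,1)}{\sqrt{Q(0,0)Q(1,1)}}.
\]
Let $\Dc$ be the distribution of uniform bits $x,y$ that agree with probability $(1+\theta)/2$,
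and let $T$ be the corresponding operator. Put $h_L(0)=e^L$ and $h_L(1)=e^{-L}$. Then $Q(i,j)$
is proportional to $\Dc(i,j)h_{L_0}(i)h_{L_0}(j)$. Also, $Th_L$ is proportional to
$h_{\psi(L)}$, where $\tanh\psi(L)=\theta\tanh L$.

Put $r=\psi(L_0)/L_0\in(0,1)$ and $p=1+r$. The derivative
$\psi'(L)=\theta/(1+(1-\theta^2)\sinh^2L)$ strictly decreases for $L\ge0$. Hence $\psi(L)-rL$ is
positive on $(0,L_0)$ and negative on $(L_0,\infty)$. The even function
\[
  \frac{\Ex[h_L(x)h_L(y)]}{\norm{h_L}_p^2}=\frac{\cosh^2L+\theta\sinh^2L}{(\cosh pL)^{2/p}}
\]
has logarithmic derivative $2\tanh(L+\psi(L))-2\tanh(L+rL)$, so it attains its maximum $M$ at
$L_0$. By scaling and continuity, $\Ex[f(x)f(y)]\le M\norm f_p^2$ for all $f\ge0$. The matrix of
$\Dc$ is positive definite, so the Cauchy--Schwarz inequality gives the hypothesis of
Lemma~\ref{lem:product}.

Put $S=\sum_{i,j}Q(i,j)\log\Dc(i,j)$. Every edge of $G$ has probability $2^{Sn}$ under
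$\Dc^{\otimes n}$, so the lemma yields
\begin{equation}\label{eq:exact}
  \tfrac1n\log R\ \le\ \log M-2(1-\tau)/p-S .
\end{equation}
To evaluate the right side, let $h=h_{L_0}/\norm{h_{L_0}}_p$, so that
$Q(i,j)=\Dc(i,j)h(i)h(j)/M$. Each marginal $(1-\alpha,\alpha)$ of $Q$ is proportional to
$h\cdot Th$, hence to $h^p$, and therefore equals $h^p/2$. The mean of $\log h$ under this
marginal is thus $(1-\tau)/p$. Averaging $-\log Q(i,j)$ with weights $Q(i,j)$, we find that the
right side of~(\ref{eq:exact}) equals the entropy of $Q$, which is $F(\alpha)$. \qed
\end{proof}

\end{document}
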